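# Proximity Privacy with Personal Neighborhoods: How Much Anonymity Is Achievable?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Tao and Xiao define proximity breach for an arbitrary private interval around each sensitive value, but determine the achievable anonymity only when all intervals follow a common rule. In that case a table of $n$ tuples admits breach risk $1/m$ exactly when $m\le\lfloor n/w\rfloor$, where $w$ is the largest number of pairwise conflicting tuples. We ask what happens when every individual chooses their own interval.

The formula fails, and finding the best $m$ becomes NP-hard. However, if no interval covers more than $b$ tuples, then $m\ge (n-O(\sqrt{nb}))/(w+1)$ is achievable in polynomial time. In the worst case both the square root and the "+1" are necessary. With no restriction on the intervals, we achieve at least $(1/12-\delta)m^*-1$ for any fixed $\delta>0$, where $m^*$ is the optimum. These guarantees follow from general theorems on balanced colorings of graphs of small bandwidth and on partitioning any poset into long chains.

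**Keywords:** Privacy, $(\varepsilon,m)$-anonymity, Equitable coloring, Chain partition

## 1. INTRODUCTION

A publisher of salary records divides them into groups, so that an adversary can identify a person's group but not their record. This offers little protection if most salaries in the group are close to the victim's. The principle of $(\varepsilon,m)$-anonymity [12] therefore gives each tuple a *private neighborhood* and lets it cover at most a $1/m$ fraction of the tuple's group.

### 1.1 Motivation: Personal Neighborhoods

Definition 4 of [12] allows each neighborhood to be any interval containing the sensitive value. The analysis there assumes a single absolute or relative radius, although people differ in how rough an estimate of their salary they find intrusive.

| Employee | Ann | Ben | Cleo | Dev | Eva | Finn |
|---|---|---|---|---|---|---|
| Salary | 30k | 40k | 45k | 50k | 80k | 81k |
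| Radius | 2k | 2k | 20k | 2k | 2k | 2k |

*Table 1: Personal neighborhoods*

Say that two tuples *conflict* if the value of either lies in the neighborhood of the other. No three tuples of Table 1 conflict pairwise, so the criterion of [12] suggests $m=6/2=3$. However, only Eva and Finn lie outside Cleo's neighborhood, and they conflict with each other. The best achievable $m$ is 2. How large can this discrepancy be, and what can a publisher still guarantee?

### 1.2 Contributions

Let $m^*$ be the best achievable $m$, and $b$ the largest number of tuples in one neighborhood.

First, we prove that
$$\frac{n-261\sqrt{nb}}{w+1}\le m^*\le\frac nw ,$$
and attain the lower bound in polynomial time (Theorem 3). We give matching examples whenever $w\ge4$ is even, $b\ge2w$ and $n\ge9b$, with $b$ and $n$ multiples of $w$ (Theorem 1). In that range, the worst-case fraction of $n/w$ that is lost is
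$$\Theta\big(1/w+\sqrt{b/n}\big).$$

Second, we show that a $w$-colorable graph with $n$ vertices and bandwidth less than $b$ has an equitable $k$-coloring whenever $k\ge w+2$ and $b\le(1-w/k)^2n/3000$ (Theorem 4). The statement becomes false if $1/3000$ is replaced by 100.

Third, computing $m^*$ is NP-hard (Theorem 2), but anonymity $(1/12-\delta)m^*-1$ is achievable in polynomial time for arbitrary neighborhoods and fixed $\delta>0$ (Theorem 5). The algorithm approximately maximizes the smallest chain in a chain partition of any poset.

Our results concern which privacy levels are achievable, and we do not optimize information loss. The constants are not optimized either, so the first two guarantees are informative only when $b/n$ is very small.

Section 2 formalizes the problem, and Section 3 examines the known tools. Section 4 establishes the limits on $m^*$. Sections 5 and 6 give the algorithms. Section 7 reviews related work, and Section 8 concludes.

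## 2. FORMALIZATION

Let $T$ be a table of $n$ tuples. Each tuple $t$ has a numerical sensitive value $t.S$ and a private neighborhood $I(t)$, an interval containing $t.S$. We keep the adversary model of [12], in which breach risk depends only on the partition of $T$ into groups.

**DEFINITION 1.** *A partition of $T$ is **$(I,m)$-anonymous** if, for every group $G$ and every $t\in G$, at most $|G|/m$ tuples of $G$ have values in $I(t)$. The largest integer $m$ for which such a partition exists is $m^*$.*

**DEFINITION 2.** *The **conflict graph** joins distinct tuples $u,v$ when $u.S\in I(v)$ or $v.S\in I(u)$. Its clique number is $w$. The largest number of tuples with values in a single $I(t)$ is $b$.*

Under a common radius, $w$ is the quantity $maxsize(T)$ of [12], and Theorem 1 of that paper says that $m^*=\lfloor n/w\rfloor$.

**DEFINITION 3.** *A graph on $\{1,\dots,n\}$ is **$b$-banded** if adjacent vertices differ by less than $b$. A proper coloring is **equitable** if its class sizes differ by at most one.*

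## 3. INADEQUACY OF THE EXISTING METHODS

**Using the largest radius for everyone.** This can destroy all anonymity. Take the values $1,\dots,n-1$ with radius $1/2$, and the value $3n$ with radius $n$. Then $m^*=n$, whereas the common radius $n$ permits only $m=1$ when $n\ge3$.

**Round robin [12].** Dealing the sorted tuples cyclically into $b$ groups achieves $\lfloor n/b\rfloor$. The Hajnal–Szemerédi theorem [9] guarantees no more, because the conflict graph has maximum degree at least $b-1$. The ratio $b/w$ can be arbitrarily large.

**Sparse coloring.** A $d$-degenerate graph of maximum degree at most $n/15$ is equitably $k$-colorable for $k\ge16d$ [11]. Since $d\ge w-1$, this loses a constant factor however small the neighborhoods are.

## 4. CHARACTERISTICS OF PERSONAL NEIGHBORHOODS

### 4.1 A Reduction

Write $u\prec v$ if $u.S<v.S$ and the two tuples do not conflict. This is a partial order. Indeed, if $u\prec v\prec z$, then $I(u)$ lies below $v.S$ and $I(z)$ lies above it, so $u\prec z$. The chains of this order are exactly the conflict-free sets.

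**LEMMA 1.** *An $(I,m)$-anonymous partition exists if and only if $T$ can be partitioned into chains of size at least $m$.*

PROOF. A partition into such chains is $(I,m)$-anonymous. For the converse we use the round robin of [12] inside each group. Let $G$ be a group of an anonymous partition, and put $g=\lfloor |G|/m\rfloor\ge1$. For $t\in G$, the interval $I(t)$ covers at most $g$ tuples of $G$, and these are consecutive in sorted order. Dealing $G$ cyclically into $g$ sets therefore yields chains, each of size at least $m$. □

By Dilworth's theorem, the conflict graph has a proper $w$-coloring, which bipartite matching finds in polynomial time. Every chain partition has at least $w$ chains, so $m^*\le n/w$. If the tuples are numbered in sorted order, the conflict graph is $b$-banded. In particular, $w\le b\le n$.

### 4.2 Limits on the Achievable m

**THEOREM 1.** *Let $w\ge4$ be even, and let $r\ge1$ and $\mu\ge9r$ be integers. There are two tables with $n=w\mu$, clique number $w$ and $b=(r+1)w$, using only the absolute radii $1/2$ and $r$, such that*
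$$m^*\le\frac{n-\sqrt{nb}/5}{w}\ \text{ for the first},\qquad m^*\le\frac n{w+1}\ \text{ for the second}.$$

PROOF. Put $a=w/2$. Take an odd $h\ge3$ for which $z=\mu-rh-(h+1)/2$ is non-negative. The table contains:

- $a$ *ordinary* tuples of radius $1/2$ at each of the values $0,1,\dots,2rh$;
- $a$ *cautious* tuples of radius $r$ at each value $(2j-1)r$, for $1\le j\le h$;
- $2a$ *late* tuples of radius $1/2$ at each of the values $2rh+1,\dots,2rh+z$.

Direct counting gives the stated $n$, $w$ and $b$.

Consider a partition into $w+e$ chains, where necessarily $e\ge0$. Let $S_j$ be the set of $a$ chains holding the cautious tuples at $(2j-1)r$. For $j<h$, the ordinary tuples at $2jr$ occupy $a$ chains outside $S_j\cup S_{j+1}$. Hence $|S_j\cup S_{j+1}|\le a+e$, which gives $|S_j\setminus S_{j+1}|\le e$.

If $e(h-1)<a$, some chain belongs to every $S_j$. That chain contains no ordinary tuple, so its size is at most
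$$h+z=\mu-\big((r-\tfrac12)h+\tfrac12\big).\tag{1}$$
Otherwise $e\ge\max\{1,a/(h-1)\}$, and the smallest chain has size at most
$$\frac n{w+e}\le\min\Big\{\frac n{w+1},\ \mu-\frac{\mu}{2h-1}\Big\}.\tag{2}$$

For the first table, let $h$ be the largest odd integer not exceeding $\sqrt{\mu/r}$. Then $h\ge3$, $h\ge0.6\sqrt{\mu/r}$ and $z\ge0$. Both (1) and (2) are at most $\mu-0.3\sqrt{r\mu}$. The claim follows because $\sqrt{nb}/w\le\sqrt{2r\mu}$.

For the second table, take $h$ as large as possible, so that $z\le2r\le2\mu/9$. The amount subtracted in (1) is at least $(\mu-z)/3>\mu/5\ge\mu/(w+1)$. Thus both (1) and (2) are at most $n/(w+1)$. □

The radius $1/2$ can be replaced by any positive number below 1. Taking $r=1$, we see that two arbitrarily close radii can already cost $\Omega(\sqrt{n/w})$ units of anonymity.

### 4.3 Hardness of Finding the Maximum m

The next proof adapts the familiar encoding of bin packing as bounded coloring [1].

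**THEOREM 2.** *Deciding whether $m^*\ge m$ is NP-complete, even with two absolute radii.*

PROOF. Membership in NP is clear. Take a unary instance of 3-Partition: integers $a_1,\dots,a_{3w}$, strictly between $B/4$ and $B/2$, with sum $wB$. For each $i$, place $a_i+1$ tuples of radius $1/2$ at consecutive integers, and $w-1$ tuples of radius $B$ at the first of these integers. Keep different gadgets more than $B$ apart. Let $m=B+3w$, so that $n=wm$.

A partition into chains of size at least $m$ must have exactly $w$ chains, each of size $m$. In gadget $i$, an arbitrary chain receives all $a_i+1$ tuples of small radius, and each other chain receives one tuple. A chain's size is therefore $3w$ plus the sum of the $a_i$ assigned to it. All sizes can equal $m$ exactly when the instance is solvable. □

## 5. ALGORITHMS FOR SMALL NEIGHBORHOODS

Throughout this section the graph is $b$-banded. A vertex set is **$p$-thin** if it is independent and has at most $p$ vertices among any $b$ consecutive integers. We proceed in two steps. *Balancing* makes every color class large, and *recutting* makes the sizes equal.

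### 5.1 Balancing

**LEMMA 2.** *Suppose a proper $w$-coloring and an integer $e\ge1$ are given. Put $k=w+e$, $g=\lceil e/3\rceil$ and $q=\lceil8b/g\rceil\le24b/e+1$. In polynomial time, the vertices can be partitioned into $k$ sets that are $2q$-thin and have size at least $n/k-10q$.*

We repeatedly exchange the tails of a large class and a small one, as in the scheduling algorithm of Gonzalez and Sahni [8]. Each exchange occupies a spare color for $O(b)$ positions, so too many exchanges must not occur in the same place. We ensure this by allowing them only at marks that are spread out in advance.

PROOF. Divide the positive integers into *slots* of length $b$, and group the slots into *windows* of eight. Let windows $1,\dots,H$ cover the vertices.

*Step 1: lanes.* In each window, let every given color class keep up to $q$ of its vertices, and cut its remaining vertices into as few batches of size at most $q$ as possible. A class with $a>0$ vertices in the window produces $\lceil a/q\rceil-1<a/q$ batches. Since $8b/q\le g$, a window produces at most $g-1$ batches.

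Distribute the batches of odd windows among $g-1$ new sets, with at most one batch per window in each set. Treat the even windows likewise, using another $g-1$ sets. Each new set is independent, because its batches are separated by whole windows.

Call these $w+2(g-1)$ sets the *working lanes*. Add empty *spare lanes* to make $k$ lanes in total. There are $e-2g+2\ge g$ spare lanes. A *cell* is a pair consisting of a lane and a window. Every cell holds at most $q$ vertices.

*Step 2: marks.* Form the matrix of cell sizes divided by $q$, with one row per lane and one column per window. Round it to a 0/1 matrix so that every entry, row prefix sum and column sum goes to its floor or ceiling.

Such a rounding follows from integrality of network flows (see [7]). Represent each row by a path whose arcs carry its prefix sums, from the longest prefix to the shortest. Send each entry from that path to its column's node, and each column sum to the sink.

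*Mark* the cells rounded to 1. Then:

- every window has at most $g$ marks;
- there are at least $n/q-k$ marks in total;
- consecutive cells of one lane that have $\ell$ marks hold at least $q(\ell-2)$ vertices.

*Step 3: routes.* We maintain a partition of the cells into $k$ *routes*, each with one cell per window. Initially the routes are the lanes. To *exchange* two routes at window $t$, declare their cells in window $t$ *broken*, and swap their cells in all later windows.

Let $\pi_t$ be the permutation taking each route's lane in window $t$ to its lane in window $t+1$, where window $H+1$ has no vertices. An exchange at $t$ composes $\pi_t$ with a transposition and changes no other $\pi_{t'}$. Moreover, $\pi_t$ fixes every lane whose cell in window $t$ is unbroken.

A *run* is a maximal sequence of consecutive unbroken cells in one lane. Each run lies in a single route. A mark is *live* if it lies in a run and is not among the first two marks of that run. By Step 2, a route with $\ell$ live marks has at least $q\ell$ vertices in its unbroken cells.

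Initially there are $\Lambda\ge n/q-3k$ live marks. Put $h=\lfloor\Lambda/k\rfloor-3$, and call all routes *active*. We maintain the invariant that the active routes have at least $h+3$ live marks on average.

While some active route $P$ has fewer than $h$ live marks, choose an active route $R$ with at least $h+3$. Let $f(t)$ count the live marks of $R$ in windows up to $t$, together with those of $P$ in later windows. We have $f(0)<h<f(H)$, and $f$ increases by at most one per step. At the first $t$ with $f(t)=h$, the route $R$ therefore has a live mark in window $t$. Exchange the routes there, and retire the new route that begins as $R$ did.

Each of the two new routes loses at most three live marks: one in window $t$ and two after it. The retired route thus keeps at least $h-3$, and later exchanges do not affect it. The active total falls by at most $h+3$, so the invariant persists.

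At termination, every route has at least $h-3\ge n/(qk)-10$ live marks. Its unbroken cells consequently hold at least $n/k-10q$ vertices. Each exchange broke a previously unbroken marked cell, so at most $g$ exchanges took place in any window. Hence each $\pi_t$ moves at most $2g$ lanes.

*Step 4: colors.* During each slot, the $k$ colors occupy distinct lanes, and every vertex receives the color on its lane. At the end of a slot the colors make a *move*, which is a permutation of the lanes. A move is *legal* if it sends no working lane to a different working lane.

We claim that $\pi_t$ is a product of eight legal moves that touch only spare lanes and lanes moved by $\pi_t$. Every cycle is a product of two reflections. Thus $\pi_t$ is a product of two involutions supported on the lanes it moves, each consisting of at most $g$ disjoint transpositions.

In one such involution, the transpositions involving a spare lane together form one legal move. Give each other transposition $(i\ j)$ its own spare lane $z$, and use
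$$(i\ j)=(i\ z)(j\ z)(i\ z).$$
Performed in parallel, these take three legal moves. Each involution therefore takes four moves, which proves the claim.

Execute these moves in every window. Each color then receives all vertices in the unbroken cells of one route, which gives the size bound.

Two vertices of the same color in different lanes are separated by a full slot that the color spends on a spare lane. They differ by more than $b$, so the coloring is proper. Finally, among $b$ consecutive integers, a color's vertices lie in one lane and at most two windows. Each class is therefore $2q$-thin. □

**THEOREM 3.** *For every table, one can find in polynomial time an $(I,m)$-anonymous partition with*
$$m\ge\frac{n-261\sqrt{nb}}{w+1}.$$

PROOF. If the bound is not positive, use singletons. Otherwise apply Lemma 2 to the conflict graph with $e=\lceil(w+1)\sqrt{b/n}\,\rceil$. Put $\sigma=\sqrt{nb}/(w+1)$. Since $w\le b\le n$, we have $\sigma\ge1/2$. Therefore
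$$\frac n{w+e}\ge\frac n{w+1}-\frac{n(e-1)}{(w+1)^2}\ge\frac n{w+1}-\sigma,\qquad 10q\le240\sigma+10\le260\sigma .$$
The color classes are thus chains of the required size. □

For example, suppose all neighborhoods have absolute radii in $[\varepsilon,\rho\varepsilon]$, where $\varepsilon>0$. Each is covered by $\lceil2\rho\rceil$ intervals of length $\varepsilon$, and each such interval holds at most $w$ tuples. Hence $m^*\ge n/(w+1)-O(\sqrt{\rho n/w})$.

### 5.2 Recutting

We next adapt McNaughton's wrap-around rule [14], which fills a group with the tail of one class and the head of another. Here the two parts must lie far apart. We arrange this by always continuing with the class whose head fills most slowly.

**LEMMA 3.** *Let $p\ge1$ and $M=\lceil n/k\rceil\ge4p+2$. Given a partition of the vertices into $p$-thin sets of size at least $M+4p$, an equitable $k$-coloring can be found in polynomial time.*

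PROOF. Fix $k$ *quotas* in $\{M-1,M\}$ with sum $n$. Each step finishes one independent group whose size is one of the quotas. The unfinished vertices are divided among:

- some *unused* sets of the given partition;
- a $p$-thin set $E$, with a reserved quota $a\le|E|$ and *excess* $y=|E|-a$;
- a *carry* $Y$, contained in one given set, whose vertices all exceed a cut point $x$.

Initially $E$ is any one of the given sets. The steps are organized into rounds. A round starts with $Y=\emptyset$, $x=n+b$ and a counter $j=0$.

Let $\varphi(z)$ be the minimum of $|R\cap[1,z]|$ over unused sets $R$, or $\infty$ if there are none. We maintain three invariants, all of which hold when a round starts:

- **(A)** $\varphi(x-b)\ge M-|Y|$.
- **(B)** $|Y|\ge4pj$ and $j<M/(4p)+1$.
- **(C)** Either $y=0$, or at most $2pj$ vertices of $E$ exceed $x-b$.

By (B), $2pj<M/2+2p\le M-1\le a$. By (C), at least $y$ vertices of $E$ are therefore at most $x-b$. Call the vertices of $E$ that are at most $x-b$ *available*.

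If only the reserved quota remains, counting shows that $E$ consists of all unfinished vertices and has size $a$. We finish $E$ and stop. Otherwise take another quota $c$ and put $d=c-|Y|$.

*Case 1: $d\le0$.* Move $y$ available vertices from $E$ to $Y$, and finish $E$. The enlarged $Y$ is $p$-thin, because its two parts are more than $b$ apart. Make it the new $E$, with reserved quota $c$, and start a new round.

*Case 2: $0<d\le y$.* Move $d$ available vertices from $E$ to $Y$, and finish $Y$. Start a new round with what remains of $E$.

*Case 3: $d>y$.* The unused sets hold at least $d-y>0$ vertices, so at least one exists. Put
$$\psi(z)=\min\{y,\ |E\cap(z+b,\,x-b]|\}.$$
The function $\varphi+\psi$ is below $d$ at 0. It is at least $d$ at $x-b$ by (A), and it increases by at most one per step. Choose $z\le x-b$ with $\varphi(z)+\psi(z)=d$, and an unused set $R$ attaining $\varphi(z)$.

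Finish the group consisting of $R\cap[1,z]$, of $\psi(z)$ vertices from $E\cap(z+b,x-b]$, and of $Y$. It has size $c$. It is independent because its three parts are more than $b$ apart. Continue the round with carry $Y'=R\setminus[1,z]$, cut point $z$ and counter $j+1$.

To check the invariants, observe that
$$|Y'|\ge M+4p-\varphi(z)\ge M+4p-d\ge|Y|+4p.$$
Together with $4pj\le|Y|<M$, this gives (B). Every set still unused has at least $\varphi(z)-p\ge M-|Y'|$ vertices up to $z-b$, which gives (A).

If the excess of $E$ is still positive, then all its vertices in $(z+b,x-b]$ were taken. Its remaining vertices above $z-b$ lie in $(z-b,z+b]$ or above $x-b$. There are at most $2p+2pj$ of them, which gives (C). □

**THEOREM 4.** *Consider a $b$-banded graph on $n$ vertices with a given proper $w$-coloring. If $k\ge w+2$ and*
$$b\le\frac{(1-w/k)^2\,n}{3000},$$
*then an equitable $k$-coloring exists and can be found in polynomial time. The statement is false with $100$ in place of $1/3000$, even for conflict graphs with two radii.*

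PROOF. If $k\ge b$, color by residues modulo $k$. Otherwise put $\gamma=1-w/k$ and $\sigma=b/(\gamma k)>1$. Apply Lemma 2 with $e=\lfloor(k-w)/2\rfloor\ge\gamma k/3$, so that $q\le73\sigma$. We have
$$\frac n{w+e}-\frac nk\ge\frac{\gamma n}{2k}\ge1500\sigma\ge18q+1 .$$
Every resulting class is therefore $2q$-thin and has size at least $\lceil n/k\rceil+8q$. Also $n/k\ge3000\sigma\ge8q+2$. Lemma 3 now applies with $p=2q$.

For the last statement, take the first table of Theorem 1 with $\mu\ge49$. For large $w$, the choice $k=w+2$ satisfies $b\ge100\gamma^2n$. Any $k\ge w$ satisfying this inequality has $\gamma\mu\le0.1\sqrt{2r\mu}$, and hence
$$\lfloor n/k\rfloor>\mu-\gamma\mu-1\ge\mu-0.3\sqrt{r\mu}\ge m^*.$$
No equitable $k$-coloring then exists. Equality $b=100\gamma^2n$ occurs, for instance, at $r=1$, $\mu=50$, $w=98$ and $k=100$. □

For the publisher, Theorem 4 says that the criterion of [12] remains sufficient once it holds with some room. If $k=\lfloor n/m\rfloor$ satisfies the two hypotheses, there is an $(I,m)$-anonymous partition into $k$ groups whose sizes differ by at most one.

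## 6. AN ALGORITHM FOR ARBITRARY NEIGHBORHOODS

When neighborhoods are large, $n/w$ is no longer a useful estimate. Adding one tuple whose neighborhood covers everything to a conflict-free table gives $w=2$ and $m^*=1$. We therefore compare against a linear program.

**DEFINITION 4.** *A **fractional $m$-partition** of a poset assigns weights $x_C\ge0$ to its chains of size at least $m$, so that $\sum_{C\ni t}x_C=1$ for every element $t$.*

If one exists, it can be found in polynomial time. Create nodes $(t,i)$ for $1\le i\le n$, and arcs $(u,i)\to(v,i+1)$ for $u\prec v$. Seek a flow that starts at level 1, ends at levels $m$ or higher, and sends a total of one unit through the copies of each element. Decomposing it into paths gives polynomially many chains of positive weight.

We use the unit-value case of a theorem of Davies, Rothvoss and Zhang.

**FACT ([6], Theorem 2 of the arXiv version).** *Consider a matroid with a polynomial-time independence test, in which each ground element $B$ is associated with a set of $s$ resources, also written $B$. Suppose the base polytope contains a point $z$ with $\sum_{B\ni t}z_B\le1$ for every resource $t$. For fixed $\delta>0$, one can find in polynomial time a basis $S$ and pairwise disjoint sets $Y_B\subseteq B$, for $B\in S$, with $|Y_B|\ge(1/3-\delta)s-1/3$.*

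The Fact supplies disjoint large sets, whereas we must also cover every element. We encode that requirement in the matroid.

**THEOREM 5.** *Fix $\delta>0$. Every finite poset with a fractional $m$-partition can be partitioned, in polynomial time, into chains of size at least $(1/12-\delta)m-1$. Consequently, for arbitrary neighborhoods, anonymity at least $(1/12-\delta)m^*-1$ is achievable in polynomial time.*

PROOF. We may assume $\delta<1/12$ and $m\ge4$, since singletons suffice otherwise. Put $s=\lfloor m/4\rfloor$.

*Step 1: blocks.* Split every chain $C$ of positive weight into a lower part $C^-$ and an upper part $C^+$, each of size at least $2s$. In each part choose two disjoint *blocks* of size $s$, and give each block weight $x_C$. Blocks of different chains count as distinct. Every element lies in blocks of total weight at most 1.

Let $X^-$ and $X^+$ be the families of lower and upper blocks. Let $L$ consist of the elements $t$ with $\sum_{C:\,t\in C^-}x_C\ge1/2$, and let $U$ consist of the others. Elements of $U$ satisfy the same inequality with $C^+$ in place of $C^-$.

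*Step 2: the matroid.* Form a bipartite graph with sides $L$ and $L'\cup X^+$, where $L'$ is a copy of $L$. Join $t\in L$ to the copy of every larger element of $L$, and to every upper block lying wholly above $t$. Give each copy capacity 1, and each block a capacity equal to its weight.

We verify Hall's condition. Let $Z\subseteq L$, and let $A$ be the antichain of its minimal elements. The copies of $Z\setminus A$ are neighbors of $Z$. A chain meets $A$ at most once, so the chains whose lower parts meet $A$ have total weight at least $|A|/2$. Their upper blocks are neighbors of $Z$ and have total weight at least $|A|$. Thus the neighbors of $Z$ have total capacity at least $|Z|$.

There is therefore a fractional matching that saturates $L$ within the capacities. All capacities are at most 1, so it is a convex combination of matchings that saturate $L$.

Call $S\subseteq X^+$ *sufficient* if $L$ can be matched into $L'\cup S$. The minimal sufficient sets are the bases of a matroid, namely the transversal matroid on $L'\cup X^+$ with $L'$ contracted. Independence in it can be tested by matching. The blocks used by each matching in the convex combination contain a basis. Averaging these bases gives a point of the base polytope that is bounded above by the block weights.

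Reversing the order gives a matroid on $X^-$ with the same properties for $U$. The direct sum of the two matroids satisfies the hypothesis of the Fact, with the poset elements as resources.

*Step 3: the chains.* Apply the Fact to obtain a basis $S$ and disjoint sets $Y_B$. Match $L$ into $L'\cup(S\cap X^+)$. Following the matching edges upward partitions $L$ into chains, each attached below a different block of $S\cap X^+$. Likewise, partition $U$ into chains attached above different blocks of $S\cap X^-$.

For each $B\in S$, form a group from $Y_B$ and those elements of its attached chain that lie in none of the sets $Y_{B'}$. These groups are chains, they are disjoint, and they cover the poset. Each has size at least
$$(1/3-\delta)\lfloor m/4\rfloor-1/3\ge(1/12-\delta)m-1 .$$

Finally, a table has a fractional $m^*$-partition by Lemma 1. Running the algorithm with the largest fractionally feasible $m$ proves the second statement. □

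## 7. RELATED WORK

The privacy model, the exact criterion for a common radius and the round-robin argument are due to Li, Tao and Xiao [12]. Xiao and Tao [17] study personal requirements expressed through a taxonomy of categorical values. Wang and Liu [16] connect a general proximity principle to graph coloring and derive satisfiability criteria for it.

The closest coloring result is the bandwidth theorem of Böttcher, Schacht and Taraz [3]. For fixed chromatic number $w$ and fixed maximum degree, it implies that large graphs of sufficiently small relative bandwidth are equitably $(w+1)$-colorable. Using an extra color to switch colors along a bandwidth ordering also appears in that line of work, and the benefit of a third color for trees goes back to Bollobás and Guy [2]. Theorem 4 requires two extra colors. In return, it allows $w$ and the degrees to grow with $n$, and it identifies the order of the admissible bandwidth.

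Chen, Lih and Yan [4] color interval graphs equitably with a number of colors governed by the maximum degree. Marashdeh [13] obtains a different square-root law for equitable coloring, also in terms of the maximum degree. Our algorithms borrow tail exchanges from [8], wrap-around from [14], and matrix rounding from [7].

Dilworth's theorem [5] controls the number of chains in a partition but not their sizes. Tomon [15] partitions unimodal normalized matching posets of width $w$ into chains of size at least $n/(2w)-1/2$. Theorem 5 has a weaker constant, but applies to every poset, with the fractional optimum as the benchmark. Its allocation step is the theorem of [6], which builds on Haxell's matching argument [10]. Our contribution there is the reduction.

## 8. CONCLUSIONS

Personal neighborhoods invalidate the exact formula for achievable anonymity and make the optimum NP-hard to compute. When each neighborhood covers few tuples, the formula survives up to a relative loss of $O(1/w+\sqrt{b/n})$, and both terms are necessary in the worst case. For arbitrary neighborhoods, a linear program determines the optimum within a constant factor.

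Three questions remain open here. The first is whether Theorem 4 holds for $k=w+1$, where Lemma 2 guarantees only classes of size $n/k-O(b)$. The second is the best constant in Theorem 5. The third is how to combine these privacy guarantees with a bound on information loss.
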